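# The Dimension Limit of High-Dimensional Granger Causality Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many controls a Granger causality test can accommodate when the data have few moments and are polynomially $\tau$-mixing. The debiased central limit theorem of Babii, Ghysels, and Striaukas restricts the dimension $p$ through the tails of the data, and may force it to be much smaller than the sample size $T$. We obtain the same Gaussian limit for a robust sparse-group estimator, under rate conditions that do not involve the tails. Suppose that the regression scores mix at rate $k^{-a}$, the products of regressors mix at rate $k^{-b}$, the sparsity is $T^{o(1)}$, and $p=T^\pi$. The limit then holds for $\pi<\min\{a,b,(a+b)/2-1/4\}$, and no estimator attains it for larger $\pi$. This exponent is always more than twice the earlier one. We also estimate the long-run variance consistently and find the minimax separation exponent of the test, which drops to zero at $\pi=b$.

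## 1 Introduction

Whether one series helps to predict another depends on what else the forecaster knows. Granger (1969) therefore conditioned on all available information, and large datasets now make it possible to approach that ideal. But every added control is another chance for a spurious relationship to persist throughout the sample. This paper finds the point at which such accidents defeat inference.

Our starting point is Babii, Ghysels, and Striaukas (2024), henceforth BGS. They carry the debiasing method of Zhang and Zhang (2014) and van de Geer et al. (2014) over to the sparse-group LASSO with heavy-tailed $\tau$-mixing data. Their Theorem 2.1 relies on a Fuk–Nagaev bound for sample means, so the admissible dimension depends on the number of moments. With five moments and mixing coefficients of order $k^{-4}$, it requires $p\ll T^{1/22}$, up to logarithms.

Moments also restrict the dimension in Chernozhukov et al. (2021), Adamek, Smeekes, and Wilms (2023), and Gao, Liu, and Peng (2026), who use other measures of dependence. Robust methods allow much larger dimensions when dependence fades quickly; see Liu and Zhang (2021a,b), the second of which treats debiased inference in vector autoregressions, Wang and Tsay (2023), and Xu et al. (2026). For independent data, Voltarelli and Oliveira (2026) debias the LASSO under finite moments, at the cost of a power of $T$ in the sparsity condition. To our knowledge, the largest dimension compatible with debiased inference under polynomial mixing has not been identified.

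We first prove the central limit theorem under rate conditions that are implied by those of BGS and contain no moment exponent. In the example above, the range grows from $T^{1/22}$ to $T^{15/4}$. Under geometric mixing, the only rate condition left is the Gaussian one, $s_0\log p=o(\sqrt T)$, where $s_0$ is the sparsity. We then prove a matching impossibility result and derive the minimax separation exponent for testing. The estimator has to be modified: the ordinary debiased LASSO can be inconsistent at polynomial dimensions even with independent data.

Section 2 presents the estimator, its limit distribution, and the test. Section 3 establishes optimality, and Section 4 concludes. All proofs are in the Appendix.

**Notation.** We write $[p]=\{1,\dots,p\}$, $\|\cdot\|_q$ for the $L_q$ norm, $|\cdot|_q$ for the $\ell_q$ norm, and $\|\cdot\|_T=|\cdot|_2/\sqrt T$ on $\mathbf R^T$. The canonical basis vectors are $e_j$. For a matrix $A$, $A_j$ is its $j$th row, $A_G$ collects the rows in $G$, $A_{j,S}$ is row $j$ restricted to the columns in $S$, and $\|A\|_\infty=\max_j|A_j|_1$. The clipping map $\psi_h(x)=(-h)\vee(x\wedge h)$ acts on vectors coordinatewise. Constants $C$, and those hidden in $\lesssim$, do not depend on $T$. We abbreviate "with probability approaching one" to w.p.a.1.

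## 2 Block-based inference for sparse-group regressions

We begin with the central limit theorem, then turn to the long-run variance and the Wald test.

### 2.1 Debiased central limit theorem

Consider the projection model
$$y_t=x_t^\top\beta+\chi_t+u_t,\qquad \mathbb E[u_tx_t]=0,\qquad t\in[T],$$
where $x_t\in\mathbf R^p$ and $\chi_t$ is an approximation error. The law of the data may change with $T$, and $p\to\infty$. Put $\Sigma=\mathbb E[x_tx_t^\top]$ and $\Theta=\Sigma^{-1}$. We seek inference on $\beta_G$ for a set $G\subset[p]$ of fixed size. For a partition $\mathcal G$ of $[p]$ and $\alpha\in[0,1]$, the sparse-group norm is
$$\Omega(v)=\alpha|v|_1+(1-\alpha)\sum_{F\in\mathcal G}|v_F|_2 .$$

Let $K=2\lceil600\log p\rceil$ and $n=\lfloor T/K\rfloor$. Define blocks $I_k=\{(k-1)n+1,\dots,kn\}$ for $k\in[K]$, and put $I_0=[T]$. We estimate $\Sigma$ by entrywise medians of means:
$$A^k=\frac1{|I_k|}\sum_{t\in I_k}x_tx_t^\top,\qquad \hat\Sigma_{jl}=\operatorname*{med}_{k\in[K]}A^k_{jl}.$$
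Medians of means go back to Nemirovsky and Yudin (1983); see Lerasle and Oliveira (2011) for mixing data and Avella-Medina et al. (2018) for covariance and precision matrices.

For $v\in\mathbf R^p$ and $\eta>0$, define the *clipped score*
$$g^k_j(v,\eta)=\frac1{|I_k|}\sum_{t\in I_k}x_{t,j}y_t-\sum_{l=1}^pv_l\Big\{\hat\Sigma_{jl}+\psi_{\eta|v_l|}\big(A^k_{jl}-\hat\Sigma_{jl}\big)\Big\}.$$
The clipping level is proportional to the coefficient. Outliers of a relevant regressor are thus retained and cancel against $y_t$, while outliers of a wrongly selected regressor are suppressed.

Fix tuning parameters $\lambda,\tilde\lambda>0$. Let $M$ be the smallest positive integer with $2^M\lambda\ge T(1+\|\mathbf y\|_T)$, and put $\lambda_m=2^{M-m}\lambda$. Starting from $v^0=0$, compute for $m=0,\dots,M-1$
$$\hat g^m_j=\operatorname*{med}_{k\in[K]}g^k_j(v^m,\tilde\lambda/\lambda_m),\qquad v^{m+1}\in\arg\min\big\{\Omega(v):|\hat g^m-\hat\Sigma(v-v^m)|_\infty\le\lambda_{m+1}\big\},\tag{1}$$
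and set $\hat\beta=v^M$. Each step is a convex program of the type introduced by Candès and Tao (2007). For $i\in G$, we estimate $\Theta_i$ as in Cai, Liu, and Luo (2011):
$$\hat\Theta_i^\top\in\arg\min\big\{|w|_1:|\hat\Sigma w-e_i|_\infty\le\tilde\lambda\big\}.\tag{2}$$
An infeasible program returns zero. The bias corrections are
$$B_G^k=\hat\Theta_G\,\psi_{3\lambda}\big(g^k(\hat\beta,\tilde\lambda/\lambda)\big),\quad k=0,\dots,K,\qquad B_G=B_G^0 .$$

Dependence is measured by the coefficients of Dedecker and Prieur (2004). For a real process $\xi$ adapted to a filtration $(\mathcal F_t)$, let
$$\tau_k(\xi)=\sup_{t,\;N\ge1}\ \sup_{t+k\le t_1<\dots<t_N}\frac1N\Big\|\sup_f\big|\mathbb E[f(\xi_{t_1},\dots,\xi_{t_N})\mid\mathcal F_t]-\mathbb Ef(\xi_{t_1},\dots,\xi_{t_N})\big|\Big\|_1,$$
where $f$ ranges over functions that are 1-Lipschitz for the $\ell_1$ norm. Put $\tau_k=\max_j\tau_k(ux_j)$ and $\tilde\tau_k=\max_{j,l}\tau_k(x_jx_l)$.

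**Assumption 2.1 (Data).** *The processes $(u_tx_t)$ and $(x_tx_t^\top)$ are stationary and adapted to $(\mathcal F_t)$. There are fixed constants such that, for all $j,l\in[p]$, $k\ge1$ and $t\le t'$:*

*(i) $\|u_t\|_q\le c$ and $\|x_{t,j}\|_r\le c$, where $r>4$ and $q>2r/(r-2)$;*

*(ii) $\tau_k\le ck^{-a}$ and $\tilde\tau_k\le ck^{-b}$, where $a>\frac{\varsigma-1}{\varsigma-2}$, $b>\frac{r-2}{r-4}$ and $\varsigma=\frac{qr}{q+r}$;*

*(iii) $Y=u_tx_{t,j}u_{t'}x_{t',l}$ satisfies $\|\mathbb E[Y\mid\mathcal F_{t-k}]-\mathbb EY\|_1\le ck^{-d}$, where $d>1$.*

Parts (i) and (ii) are Assumption 2.1 of BGS, and (iii) follows from their Assumption 2.5(vi), subject to one convention. We compute all coefficients relative to a common filtration, whereas their definition uses the past of each series. This is formally stronger, although their proof of the central limit theorem also conditions on the joint past of several scores. All comparisons below use this convention.

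**Assumption 2.2 (Covariance and approximation).** *The eigenvalues of $\Sigma$ are at least $\gamma>0$, $\|\Theta_G\|_\infty\le c$, each group has at most $c$ elements, and $\|\chi\|_T=o_P(T^{-1/2})$.*

BGS impose each of these conditions. We do not need their bound on the conditional variance of $u_t$, or their mixing conditions on nodewise regression errors.

Let $S$ be the union of the groups on which $\beta$ is nonzero. Let $s_0$ be the maximum of $|S|$ and the support sizes of $\Theta_i$, $i\in G$. Put $s=s_0$ if $s_0p^2\tilde\tau_n\to0$, and $s=s_0^4$ otherwise. Finally, let
$$\nu=n^{-1/2}\asymp\sqrt{\log p/T},\qquad \rho=1\wedge p\tau_n,\qquad\tilde\rho=p\tilde\tau_n .$$

**Assumption 2.3 (Regularization).** *The deterministic tuning parameters satisfy $\nu+\rho=o(\lambda)$, $\nu+\sqrt s\tilde\rho=o(\tilde\lambda)$ and $s\tilde\lambda\to0$.*

Here $\nu$ measures sampling noise, while $\rho$ and $\tilde\rho$ measure spurious correlations that outlast a block.

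**Theorem 2.1.** *Under Assumptions 2.1–2.3,*
$$\hat\beta_G+B_G-\beta_G=\frac1T\sum_{t=1}^Tu_t\Theta_Gx_t+O_P(s\lambda\tilde\lambda)+o_P(T^{-1/2}).\tag{3}$$
*If, moreover, $\sqrt Ts\lambda\tilde\lambda\to0$ and $\Xi_G=\lim_T\mathrm{Var}\big(T^{-1/2}\sum_{t=1}^Tu_t\Theta_Gx_t\big)$ exists, then*
$$\sqrt T(\hat\beta_G+B_G-\beta_G)\xrightarrow{d}N(0,\Xi_G).$$

This is the limit obtained by BGS, so robustness has no first-order cost. Tuning parameters that meet all the requirements exist whenever
$$\sqrt T\,s\,(\nu+\rho)(\nu+\sqrt s\tilde\rho)\to0.\tag{4}$$
It suffices to multiply the two brackets by a sequence that diverges slowly enough.

For comparison, Assumptions 2.4(ii) and 2.5(iv) of BGS require
$$\frac{s_0\log p}{\sqrt T}\to0,\qquad \frac{p}{\sqrt{T^{\kappa-2}\log^\kappa p}}\to0,\qquad \frac{s_0^\mu p^2}{T^{\mu-1}}\to0,\tag{5}$$
where $\kappa=\frac{(a+1)\varsigma-1}{a+\varsigma-1}<a+1$ and $\mu=\frac{(b+1)r-2}{r+2(b-1)}\in(1,b+1)$.

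**Corollary 2.1.** *Let Assumption 2.1 hold and $s_0\log p=o(\sqrt T)$. Then (4) holds in each of the following cases:*

*(i) $s_0p^2\tilde\tau_n\to0$ and $s_0p\tau_n\sqrt{\log p}\to0$;*

*(ii) the conditions in (5) hold;*

*(iii) $\tau_k+\tilde\tau_k\lesssim e^{-c'k}$ for some $c'>0$.*

Case (iii) permits exponentially many regressors with barely more than four moments. Its sparsity order is needed even for independent Gaussian data, in the range studied by Cai and Guo (2017). It also avoids the power loss in Voltarelli and Oliveira (2026), whose conditions on the design are not nested with ours.

### 2.2 Long-run variance estimator

The blocks also provide a batch-means estimator, in the tradition of Carlstein (1986):
$$\hat\Xi_G=\frac nK\sum_{k=1}^K(B_G^k-B_G)(B_G^k-B_G)^\top .$$

**Theorem 2.2.** *Under all the conditions of Theorem 2.1, $\hat\Xi_G\xrightarrow{P}\Xi_G$.*

In contrast to the HAC theorem of BGS, this result needs no additional moment, cumulant, or rate condition.

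### 2.3 High-dimensional Granger causality tests

Let $y_t$ be the future value to be predicted, and let $G$ index the lags of the candidate cause. Non-causality in the projection sense is the hypothesis $\beta_G=0$. If $\Xi_G$ is nonsingular, Theorems 2.1 and 2.2 show that under this hypothesis
$$T(\hat\beta_G+B_G)^\top\hat\Xi_G^{-1}(\hat\beta_G+B_G)\xrightarrow{d}\chi^2_{|G|}.$$
When $\sqrt T\beta_G\to z$, the limit is noncentral with parameter $z^\top\Xi_G^{-1}z$.

## 3 The dimension limit

Fix $q,r,a,b$ as in Assumption 2.1, together with $1<d\le a\wedge b$, $\gamma\le1/3$, a sufficiently large $c$, and a sequence $2\le\bar s_T=T^{o(1)}$. Take $G=\{1\}$, singleton groups and $\chi=0$. For $\pi>0$, let $\mathcal P_T(\pi)$ be the set of models with $p=\lceil T^\pi\rceil$ and $s_0\le\bar s_T$ that satisfy Assumptions 2.1 and 2.2. Write $\Xi(P)$ for the long-run variance of $u_t\Theta_1x_t$ under $P$.

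Call an estimator $\tilde\beta_1$ *oracle normal* if $\sqrt T(\tilde\beta_1-\beta_1)\xrightarrow{d}N(0,\Xi)$ along every sequence $P_T\in\mathcal P_T(\pi)$ with $\Xi(P_T)\to\Xi$. This is exactly the conclusion of the debiased central limit theorem.

**Theorem 3.1.** *Let*
$$\pi_*=\min\Big\{a,\ b,\ \frac{a+b}2-\frac14\Big\}.$$
*If $\pi<\pi_*$, then $\hat\beta_1+B_1$ is oracle normal, with tuning parameters that depend only on $(T,\pi,a,b)$. If $\pi>\pi_*$, no estimator is oracle normal.*

The conditions in (5) allow exponents only up to $\pi_0=\min\{\kappa-2,\mu-1\}/2$. Since $2\pi_0<\min\{a-1,b\}\le\pi_*$, the admissible exponent more than doubles for every choice of parameters. The ratio $\pi_*/\pi_0$ is unbounded as $\varsigma\downarrow2$. The lower bound uses bounded regressors and sub-Gaussian errors, so additional moments cannot move the threshold.

Testing may remain possible after the oracle limit is lost. To quantify this, define
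$$\mathcal R_T(h)=\inf_\varphi\Big\{\sup_{P\in\mathcal P_T(\pi):\,\beta_1=0}\mathbb E_P\varphi+\sup_{P\in\mathcal P_T(\pi):\,|\beta_1|\ge h}\mathbb E_P(1-\varphi)\Big\},$$
where the infimum is over all tests based on the sample.

**Theorem 3.2.** *(i) Let $\pi<b$ and*
$$\theta_*=\min\big\{1/2,\ (a-\pi)_++b-\pi\big\}.$$
*Then $\mathcal R_T(T^{-\theta})\to0$ for $\theta<\theta_*$, and $\mathcal R_T(T^{-\theta})\to1$ for $\theta>\theta_*$.*

*(ii) If $\pi>b$, then $\mathcal R_T(h)\to1$ for every fixed $h>0$.*

A regressor confounds the test only if it appears related both to the outcome and to the candidate cause. These two spurious correlations can be as large as $1\wedge pT^{-a}$ and $pT^{-b}$, and their product determines $\theta_*$. Once $p$ exceeds $T^b$, the sample can display exact collinearities that are absent from the population.

Our last result explains why the estimator had to change. It uses spiky columns, a device that Lecué and Mendelson (2017) used against $\ell_1$ minimization.

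**Proposition 3.1.** *Let $\pi>r$. For any deterministic positive penalties, the debiased LASSO of BGS is inconsistent along some sequence of i.i.d. models in $\mathcal P_T(\pi)$.*

## 4 Conclusion

Under the moment conditions of BGS, the number of controls that debiased inference can accommodate is governed by persistence alone. Two mixing exponents determine both the range of the central limit theorem and the smallest detectable Granger causal effect.

The exponents are exact for subpolynomial sparsity, and we have not treated the boundary cases. For polynomial sparsity, condition (4) is sufficient, but we do not claim that its powers of $s_0$ are optimal. The constant in $K$ is chosen for convenience of proof, and practical tuning is left open.

# APPENDIX

## A.1 Proofs

The lemmas used here are proved in Section A.2, independently of the theorems. For $k=0,\dots,K$, put
$$U^k=\frac1{|I_k|}\sum_{t\in I_k}u_tx_t,\qquad D^k=\frac1{|I_k|}\sum_{t\in I_k}\chi_tx_t,\qquad H^k=A^k-\hat\Sigma .$$

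### Proof of Theorem 2.1

*Step 1: the clipped score.* For any $v$ and $\eta$, with $\Delta=v-\beta$,
$$g^k(v,\eta)=U^k+D^k-\hat\Sigma\Delta+R^k,\qquad |R^k_j|\le\eta|\Delta|_2^2+\frac{|H^k_{j,S}|_2^2}{2\eta}.\tag{A.1}$$
Indeed, the identity holds with $R_j^k=\sum_l\{\beta_lH_{jl}^k-v_l\psi_{\eta|v_l|}(H^k_{jl})\}$. For $l\notin S$, the absolute value of the summand is at most $\eta v_l^2=\eta\Delta_l^2$. For $l\in S$, it is at most
$$|\Delta_l||H^k_{jl}|+|v_l|\big(|H^k_{jl}|-\eta|v_l|\big)_+\le\eta\Delta_l^2+\frac{(H^k_{jl})^2}{4\eta}+\frac{(H^k_{jl})^2}{4\eta}.$$

*Step 2: the initial estimator.* Since $S$ is a union of groups, $\Omega(v)\le\Omega(\beta)$ implies $\Omega(\Delta_{S^c})\le\Omega(\Delta_S)$. Also $c^{-1/2}|\cdot|_1\le\Omega\le|\cdot|_1$. Hence any such $v$ satisfies $|\Delta|_1\le(1+\sqrt c)|\Delta_S|_1$. Let $C_*\ge1$ be the constant of Lemma A.4 for this cone.

By Lemma A.1(i), the $S\times S$ submatrix of $A^0-\Sigma$ has Frobenius norm $O_P(s_0/\sqrt T)=o_P(1)$. Thus w.p.a.1
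$$\sqrt{\gamma/2}\,|\beta|_2\le(\beta^\top A^0\beta)^{1/2}\le\|\mathbf y\|_T+\|\mathbf u\|_T+\|\chi\|_T=\|\mathbf y\|_T+O_P(1).$$
It follows that $|\beta|_2\le\lambda_0$ w.p.a.1. We work on the intersection of this event with those of Lemmas A.3 and A.4. The following induction is then deterministic.

Suppose that $|v^m-\beta|_2\le C_*\sqrt s\lambda_m$, as is true for $m=0$. By (A.1) and Lemma A.3(iii), for every $j$,
$$\big|\hat g^m_j-\hat\Sigma_j(\beta-v^m)\big|=\big|\operatorname*{med}_{k\in[K]}(U^k_j+D^k_j+R^k_j)\big|\le\frac\lambda2+\Big(C_*^2+\frac12\Big)s\tilde\lambda\lambda_m .$$
Since $s\tilde\lambda\to0$ and $\lambda\le\lambda_{m+1}=\lambda_m/2$, the right side is at most $\lambda_{m+1}$ for large $T$, uniformly in $m$. So $\beta$ is feasible in (1). Therefore $v^{m+1}-\beta$ lies in the cone and $|\hat\Sigma(v^{m+1}-\beta)|_\infty\le2\lambda_{m+1}$. Lemma A.4 completes the induction. From now on $\Delta=\hat\beta-\beta$, and
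$$|\hat\Sigma\Delta|_\infty\le2\lambda,\qquad|\Delta|_1\le C_*s\lambda,\qquad|\Delta|_2\le C_*\sqrt s\lambda.\tag{A.2}$$

*Step 3: the precision matrix.* For $i\in G$, Lemma A.3(i) gives $|(\hat\Sigma-\Sigma)\Theta_i^\top|_\infty=O_P(\nu+\tilde\rho)=o_P(\tilde\lambda)$. So $\Theta_i^\top$ is feasible in (2) w.p.a.1. Applying Lemma A.4 to its support, with $c_0=2$, we get w.p.a.1
$$|(\hat\Sigma-\Sigma)\Theta_i^\top|_\infty\le\tilde\lambda,\qquad|\hat\Theta_i-\Theta_i|_1\le Cs\tilde\lambda.\tag{A.3}$$

*Step 4: the expansion.* Write $g^k=g^k(\hat\beta,\tilde\lambda/\lambda)$ and $r_i^k=\hat\beta_i+B_i^k-\beta_i-\Theta_iU^k$. Then
$$r_i^k=(\hat\Theta_i-\Theta_i)\psi_{3\lambda}(g^k)-\Theta_i(\hat\Sigma-\Sigma)\Delta+\Theta_i\big\{\psi_{3\lambda}(g^k)-(U^k-\hat\Sigma\Delta)\big\}.$$
The first two terms are bounded by $Cs\lambda\tilde\lambda$, by (A.2) and (A.3). Clipping is 1-Lipschitz and $|\hat\Sigma\Delta|_\infty\le2\lambda$. Hence the $j$th coordinate in braces is bounded in absolute value by $(|U_j^k|-\lambda)_++|D_j^k|+|R_j^k|$. By (A.1), (A.2) and Lemma A.3(ii),
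$$|R^k_j|\le Cs\lambda\tilde\lambda+(\lambda/\tilde\lambda)\,|(A^k-\Sigma)_{j,S}|_2^2 .$$
Consequently, w.p.a.1 and simultaneously for $k=0,\dots,K$,
$$|r_i^k|\le X_k+Y_k,\tag{A.4}$$
where
$$X_k=\sum_j|\Theta_{ij}|(|U_j^k|-\lambda)_+,\qquad Y_k=Cs\lambda\tilde\lambda+\sum_j|\Theta_{ij}|\Big\{|D^k_j|+\frac{\lambda}{\tilde\lambda}|(A^k-\Sigma)_{j,S}|_2^2\Big\}.$$

By the Cauchy–Schwarz inequality, both $|D_j^0|$ and $K^{-1}\sum_{k=1}^K|D_j^k|$ are at most $2(A^0_{jj})^{1/2}\|\chi\|_T$. The sum $\sum_j|\Theta_{ij}|(A^0_{jj})^{1/2}$ has bounded expectation. Lemma A.1(i) gives $\mathbb E|(A^k-\Sigma)_{j,S}|_2^2\lesssim s\nu^2\lesssim s\tilde\lambda^2$. Therefore
$$Y_0+\frac1K\sum_{k=1}^KY_k=O_P(s\lambda\tilde\lambda)+o_P(T^{-1/2}).\tag{A.5}$$
Finally, $(|x|-\lambda)_+\le x^2/\lambda$ gives $\mathbb EX_0\lesssim1/(T\lambda)$. This is $o(T^{-1/2})$ because $\sqrt T\lambda\to\infty$. This proves (3), and the Gaussian limit follows from Lemma A.1(iii). ∎

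### Proof of Corollary 2.1

In case (i), $s=s_0$ and $s\tilde\rho^2=(s_0p^2\tilde\tau_n)\tilde\tau_n=o(1/n)$, since $b>1$. The left side of (4) is therefore of order $s_0\log p/\sqrt T+s_0\rho\sqrt{\log p}$, which tends to zero.

In case (ii), $\log p\lesssim\log T$. Up to logarithmic factors, $s_0p^2\tilde\tau_n\lesssim T^{\mu-1-b}$ and $s_0p\tau_n\lesssim T^{(\kappa-1)/2-a}$. Both exponents are negative, so (i) applies.

In case (iii), $n/\sqrt T\to\infty$, while $\log p=o(\sqrt T)$ and $s_0\le p$. Again (i) applies. ∎

### Proof of Theorem 2.2

For $i\in G$, we have $B_i^k-B_i=\Theta_iU^k+r_i^k-(\Theta_iU^0+r_i^0)$. By Theorem 2.1, $n(\Theta_iU^0+r_i^0)^2=O_P(n/T)=o_P(1)$. Minkowski's inequality and Lemma A.1(ii) give $n\mathbb EX_k^2\to0$, uniformly in $k\in[K]$. By (A.5),
$$\frac nK\sum_{k=1}^KY_k^2\le nK\Big(\frac1K\sum_{k=1}^KY_k\Big)^2=o_P(1).$$
Thus (A.4) yields $(n/K)\sum_{k=1}^K(B_i^k-B_i-\Theta_iU^k)^2=o_P(1)$. The claim follows from Lemma A.1(iii) and the Cauchy–Schwarz inequality. ∎

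### Proof of Theorems 3.1 and 3.2

*Upper bounds.* Let $\pi<b$, $\theta_1=\frac12\wedge(a-\pi)_+$ and $\theta_2=\frac12\wedge(b-\pi)$. Take $\lambda=T^{\varepsilon-\theta_1}$ and $\tilde\lambda=T^{\varepsilon-\theta_2}$, with $0<\varepsilon<\theta_2$. Since $s=T^{o(1)}$ and $n=T^{1-o(1)}$, Assumption 2.3 holds along every sequence in $\mathcal P_T(\pi)$.

If $\pi<\pi_*$, then $\theta_1+\theta_2>1/2$, and Theorem 2.1 gives oracle normality for small $\varepsilon$. For any $\pi<b$ we have $\theta_*=\frac12\wedge(\theta_1+\theta_2)$. So (3) gives an estimation error $O_P(T^{3\varepsilon-\theta_*})$ along every sequence, and hence uniformly over the class. For $\theta<\theta_*$ and small $\varepsilon$, rejecting when $|\hat\beta_1+B_1|>T^{-\theta}/2$ makes both error probabilities vanish.

*Switching models.* The lower bounds mix over an unknown confounder, as in Cai and Guo (2017), but here its identity changes slowly over time.

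Let $L=T\log T$. For $\mathcal J\subset\{2,\dots,p\}$ with $|\mathcal J|\ge p/3$, let $(J_t,\sigma_t)$ be a stationary chain on $\mathcal J\times\{-1,1\}$. At each date it is redrawn uniformly with probability $1/L$, and otherwise it stays put. The probability of a redraw within the sample is at most $T/L\to0$. Let $z_{t,j},z'_{t,j}$ be Rademacher variables and $N_t$ standard normal variables, all independent of each other and of the chain. The filtration is generated by all these variables.

In each model below, fix $j,l$. Put $\omega_t=(J_t,\sigma_t)$ if $J_t\in\{j,l\}$, and $\omega_t=0$ otherwise. Given the chain, $(u_t,x_{t,j},x_{t,l})$ is a function of the date-$t$ innovations, and its law depends only on $\omega_t$.

Start a second chain at date $t$ from an independent uniform state, and let it share all later redraws with the first. Its path is independent of $\mathcal F_t$ and has the stationary law. The two $\omega$-paths can differ at or after date $t+k$ only if there is no redraw for $k$ steps and one of the starting indices lies in $\{j,l\}$. This has probability at most $12e^{-k/L}/p$.

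Suppose that the versions of a product corresponding to different values of $\omega$ can be realized within $L_1$ distance $D$ of each other. The coupling then bounds its $\tau$-coefficient at lag $k$ by
$$12De^{-k/L}/p.\tag{A.6}$$
The same bound holds for the norm in Assumption 2.1(iii), with $D$ referring to the two-date product. We also use $e^{-k/L}\lesssim(L/k)^a$ and $e^{-k/L}\lesssim(L/k)^b$.

*First construction.* Take $\mathcal J=\{2,\dots,p\}$, $0\le\delta\le1\wedge pL^{-a}$ and $0\le\tilde\delta\le1\wedge pL^{-b}$. With $f_t=\sigma_tz_{t,J_t}$, let $Q$ be the model
$$x_{t,1}=z_{t,1}+\tilde\delta f_t,\qquad x_{t,j}=z_{t,j}\ \ (j\ge2),\qquad y_t=\delta f_t+N_t .$$
Because the sign is symmetric,
$$\Sigma=\operatorname{diag}(1+\tilde\delta^2,1,\dots,1),\qquad\beta=\frac{\delta\tilde\delta}{1+\tilde\delta^2}e_1,\qquad u_t=N_t-\beta_1z_{t,1}+\frac{\delta}{1+\tilde\delta^2}f_t .$$
To apply (A.6), represent $f_t$ by $z_{t,0}$ when $\omega_t=0$. Then $D\lesssim\delta$ for $u_tx_{t,j}$ with $j\ge2$, while $u_tx_{t,1}$ is i.i.d. and independent of the past. Also $D\lesssim\tilde\delta$ for $x_{t,j}x_{t,l}$, and $D\lesssim\delta+\tilde\delta$ in Assumption 2.1(iii). Hence $Q\in\mathcal P_T(\pi)$.

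Let $P_{j,\sigma}$ be the same model with the chain frozen at $(j,\sigma)$. It is i.i.d., with $\beta=\delta\sigma e_j$, $u_t=N_t$, $\Theta_1x_t=z_{t,1}$ and $\Xi=1$. Its covariance matrix is the identity, apart from a $2\times2$ block with determinant $1$ and trace at most $3$. So $P_{j,\sigma}\in\mathcal P_T(\pi)$, and it has $\beta_1=0$. The uniform mixture $\bar P$ of these laws satisfies, for the observed sample,
$$\mathrm{TV}(Q,\bar P)\le T/L\to0.\tag{A.7}$$

An oracle normal estimator has $\sqrt T\tilde\beta_1\xrightarrow{d}N(0,1)$ along every sequence of laws $P_{j,\sigma}$. The convergence is therefore uniform in $(j,\sigma)$, so it holds under $\bar P$ and, by (A.7), under $Q$. This contradicts oracle normality under $Q$ in two cases.

- If $\pi>a$, take $\delta=1$ and $\tilde\delta=0$. Then $\beta_1(Q)=0$, but $\Xi(Q)=2$.
- If $(a+b)/2-1/4<\pi\le a\wedge b$, take $\delta=pL^{-a}$ and $\tilde\delta=pL^{-b}$. Then $\Xi(Q)\to1$, but $\sqrt T\beta_1(Q)\to\infty$.

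For Theorem 3.2(i), suppose first that $\theta>(a-\pi)_++b-\pi$, and take the largest permitted $\delta$ and $\tilde\delta$. Then $\beta_1(Q)\ge\delta\tilde\delta/2\ge T^{-\theta}$ for large $T$, and (A.7) gives $\mathcal R_T(T^{-\theta})\to1$. If instead $\theta>1/2$, take $x_{t,j}=z_{t,j}$ for all $j$, and compare $y_t=N_t$ with $y_t=T^{-\theta}x_{t,1}+N_t$. Their Kullback–Leibler divergence is $T^{1-2\theta}/2\to0$, so the same conclusion holds.

*Second construction.* Let $\pi>b$, so that $p\ge L^b$ for large $T$. Split $\{2,\dots,p\}$ into sets $\mathcal J^+$ and $\mathcal J^-$ of size at least $p/3$, carrying independent chains $(J^\pm_t,\sigma^\pm_t)$. With $f_t^\pm=z_{t,0}\pm z_{t,1}$, set
$$x_{t,1}=z_{t,1},\qquad x_{t,J^\pm_t}=\sigma_t^\pm f_t^\pm,\qquad y_t=\tfrac h2f_t^++N_t,$$
and put $x_{t,j}=z_{t,j}+z'_{t,j}$ for every other $j$. Let $P^\pm_{j,\sigma}$ freeze the chain labelled $\pm$ at $(j,\sigma)$ while the other chain runs. Since $f_t^+=f_t^-+2x_{t,1}$,
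$$y_t=\tfrac{h\sigma}2x_{t,j}+N_t\ \text{ under }P^+_{j,\sigma},\qquad y_t=hx_{t,1}+\tfrac{h\sigma}2x_{t,j}+N_t\ \text{ under }P^-_{j,\sigma}.$$

In both cases $u_t=N_t$. The matrix $\Sigma$ is diagonal with entries $2$, apart from a block on $\{1,j\}$ with diagonal $(1,2)$ and off-diagonal entry $\pm1$. The law of $u_tx_{t,l}$ does not depend on the chain, so $\tau_k=0$. By (A.6), $\tilde\tau_k$ and the norm in Assumption 2.1(iii) are $\lesssim k^{-b}$. All these models therefore belong to $\mathcal P_T(\pi)$, and all have $\Xi=2$.

The uniform mixture of the $P^+_{j,\sigma}$ and that of the $P^-_{j,\sigma}$ are each within $T/L$, in total variation, of the law with both chains frozen at uniform states. The first family has $\beta_1=0$ and the second has $\beta_1=h$. This proves Theorem 3.2(ii). It also excludes oracle normality for $\pi>b$, which was the remaining case of Theorem 3.1. ∎

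### Proof of Proposition 3.1

Let $x_{t,1}=z_{t,1}+z_{t,2}$ and $y_t=z_{t,2}+N_t$. For $j\ge3$, independently, let $x_{t,j}=4Tz_{t,j}$ with probability $(4T)^{-r}$, and $x_{t,j}=z_{t,j}$ otherwise. Taking $x_{t,2}=z_{t,2}$ gives $\beta_1=0$, whereas taking $x_{t,2}=z_{t,0}$ gives $\beta_1=1/2$. Both models belong to $\mathcal P_T(\pi)$.

With probability at least $1-T\exp\{-(p-2)(4T)^{-r}/2\}\to1$, every date is the only spike of some column. On this event, let $\hat e$ be the residual of any LASSO regression that includes the columns $\mathbf X_3,\dots,\mathbf X_p$ and has penalty $\lambda'$. The optimality conditions give $|\mathbf X_j^\top\hat e|\le T\lambda'$. Choosing a column that spikes where $|\hat e_t|$ is largest gives $3T|\hat e|_\infty\le T\lambda'$. Hence $|\mathbf X_i^\top\hat e|\le2T\lambda'/3$ for $i=1,2$, and neither of these columns can be selected.

The residuals $\hat{\mathbf u}$ and $\hat{\mathbf v}$ of the main and nodewise regressions are therefore the unique residuals of LASSO regressions on $\mathbf X_3,\dots,\mathbf X_p$. The debiased estimator equals $\hat{\mathbf v}^\top\hat{\mathbf u}/\hat{\mathbf v}^\top\mathbf X_1$, which does not involve $\mathbf X_2$. Its laws in the two models differ by $o(1)$, so it cannot be consistent in both. ∎

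## A.2 Auxiliary results

Assumptions 2.1–2.3 are in force throughout this section.

**Lemma A.1.** *(i) $\mathbb E(U_j^k)^2+\mathbb E(A^k_{jl}-\Sigma_{jl})^2\lesssim1/|I_k|$, uniformly in $j,l,k$.*

*(ii) $\max_jn\mathbb E(|U_j^1|-\lambda)_+^2\to0$.*

*(iii) If $\Xi_G$ exists, then $\sqrt T\Theta_GU^0\xrightarrow{d}N(0,\Xi_G)$ and $\frac nK\sum_{k=1}^K\Theta_GU^k(\Theta_GU^k)^\top\xrightarrow{P}\Xi_G$.*

*Proof.* Let $\xi_t=u_tw^\top x_t$, where $w$ is deterministic and $|w|_1\lesssim1$. Then $\|\xi_t\|_\varsigma\lesssim1$ and $\|\mathbb E[\xi_{t+k}\mid\mathcal F_t]\|_1\lesssim\tau_k$. For $\mathcal F_t$-measurable $Y$, Hölder's inequality and interpolation between $L_1$ and $L_\varsigma$ give
$$|\mathrm{Cov}(Y,\xi_{t+k})|\le\|Y\|_\varsigma\,\big\|\mathbb E[\xi_{t+k}\mid\mathcal F_t]\big\|_{\varsigma/(\varsigma-1)}\lesssim\|Y\|_\varsigma\,k^{-a'},\tag{A.8}$$
where $a'=a(\varsigma-2)/(\varsigma-1)>1$. The same argument applies to $x_{t,j}x_{t,l}-\Sigma_{jl}$, with $(r/2,b)$ in place of $(\varsigma,a)$. Autocovariances are thus uniformly summable, which proves (i).

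Like BGS, we use Theorem 2.1 of Neumann (2013), in the following form. Let $(\zeta_i)_{i\le N}$ be a centered triangular array that satisfies Lindeberg's condition, with $\sum_i\mathbb E\zeta_i^2$ bounded and $\mathrm{Var}(\sum_i\zeta_i)\to V\ge0$. Suppose there is a summable sequence $(\vartheta_k)$ such that
$$|\mathrm{Cov}(g\zeta_i,\zeta_{i+k})|+|\mathrm{Cov}(g,\zeta_{i+k}\zeta_{i'})|\le\vartheta_k/N$$
for all $i'\ge i+k$ and all measurable $g=g(\zeta_1,\dots,\zeta_i)$ with $|g|\le1$. Then $\sum_i\zeta_i\xrightarrow{d}N(0,V)$.

This theorem applies to $|I|^{-1/2}\sum_{t\in I}c_t\xi_t$ whenever $|I|\to\infty$, the deterministic weights $c_t$ are bounded, and the variance converges. Indeed, $\varsigma>2$ gives Lindeberg's condition, while (A.8) and Assumption 2.1(iii) give $\vartheta_k\lesssim k^{-a'}+k^{-d}$.

For (ii), let $j_T$ attain the maximum. Every subsequence has a further subsequence along which the variance of $\sqrt nU^1_{j_T}$ converges. Along it, these variables converge to a Gaussian variable in law and in second moment, so their squares are uniformly integrable. Since $n\lambda^2\to\infty$, (ii) follows.

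The first claim in (iii) follows by the Cramér–Wold device. For the second, fix $z$, and put $Z_k=\sqrt nz^\top\Theta_GU^k$ and $V=z^\top\Xi_Gz$. Both $|\mathrm{Var}Z_k-\mathrm{Var}(\sqrt Tz^\top\Theta_GU^0)|$ and $|\mathrm{Cov}(Z_k,Z_l)|$, for $k\ne l$, are
$$\lesssim\sum_{i\ge1}(1\wedge i/n)\,i^{-a'}\to0.$$
Hence $(Z_k,Z_l)$ converges to a pair of independent $N(0,V)$ variables along any choice of distinct indices. For fixed $C$, it follows that $\max_{k\ne l}|\mathrm{Cov}(Z_k^2\wedge C,Z_l^2\wedge C)|\to0$. Since $K\to\infty$, the average of $Z_k^2\wedge C$ converges in $L_2$ to the corresponding Gaussian expectation. As above, $Z_1^2$ is uniformly integrable, so we may let $C\to\infty$ and obtain $K^{-1}\sum_kZ_k^2\xrightarrow{P}V$. ∎

For nonnegative $Z_1,\dots,Z_K$, let $\mathcal Q(Z)$ be the smallest number exceeded by at most $K/10$ of them.

**Lemma A.2.** *Let $Z_k\ge0$ be integrable and $\mathcal F_{kn}$-measurable, and put $m_k=\mathbb E[Z_k\mid\mathcal F_{(k-2)n}]$. With probability at least $1-2p^{-3}$,*
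$$\mathcal Q(Z)\le\frac{1600}K\sum_{k=1}^Km_k.$$

*Proof.* The event $\{Z_k>40m_k\}$ has conditional probability at most $1/40$. Apply the Azuma–Hoeffding inequality separately to odd and even $k$, with deviation $K/40$ in each case. With probability at least $1-2e^{-K/400}\ge1-2p^{-3}$, at most $3K/40$ of these events occur. In addition, at most $K/40$ of the $m_k$ exceed $40$ times their average. ∎

**Lemma A.3.** *(i) We have $\max_{j,l}|\hat\Sigma_{jl}-\Sigma_{jl}|=O_P(\nu+p^2\tilde\tau_n)$. For any finite family of deterministic vectors $w^i$,*
$$\sum_i|(\hat\Sigma-\Sigma)w^i|_\infty=O_P\Big((\nu+\tilde\rho)\sum_i|w^i|_1\Big).$$

*(ii) W.p.a.1, $\max_j|(\hat\Sigma-\Sigma)_{j,S}|_2^2\le s\tilde\lambda^2$.*

*(iii) W.p.a.1, for every $j$, more than half of the blocks $k\in[K]$ satisfy both $|U^k_j|+|D^k_j|\le\lambda/2$ and $|H^k_{j,S}|_2^2\le s\tilde\lambda^2$.*

*Proof.* For a 1-Lipschitz function $f$, put
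$$W_{jl}(f)=\frac1K\sum_{k=1}^K\Big|\mathbb E\big[f(A^k_{jl}-\Sigma_{jl})\mid\mathcal F_{(k-2)n}\big]-\mathbb Ef(A^k_{jl}-\Sigma_{jl})\Big|.$$
A block mean is $1/n$-Lipschitz for the $\ell_1$ norm, so $\mathbb EW_{jl}(f)\le\tilde\tau_n$. Write $W_{jl}$ for the case $f=|\cdot|$. By Lemmas A.1(i) and A.2 and a union bound, w.p.a.1 for all $j,l$,
$$|\hat\Sigma_{jl}-\Sigma_{jl}|\le\mathcal Q\big(|A_{jl}-\Sigma_{jl}|\big)\le C(\nu+W_{jl}).\tag{A.9}$$
Bounding the maximum of the $W_{jl}$ by their sum gives the first claim in (i). On the same event,
$$|(\hat\Sigma-\Sigma)w|_\infty\le C\sum_l|w_l|\Big(\nu+\sum_jW_{jl}\Big).$$
The right side has expectation at most $C|w|_1(\nu+\tilde\rho)$, which gives the second claim.

Next, let $\vartheta=\sqrt s\nu$ and $\phi(x)=(x^2/\vartheta)\wedge|x|$, a 2-Lipschitz function. Separating the coordinates that exceed $\vartheta$ in absolute value from the others shows that $|v|_2\le\vartheta+\sum_l\phi(v_l)$ for every vector $v$. Moreover,
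$$\sum_{l\in S}\mathbb E\phi(A^k_{jl}-\Sigma_{jl})\lesssim s\nu^2/\vartheta=\vartheta.$$
Lemma A.2 and (A.9) therefore give, w.p.a.1 for all $j$,
$$\mathcal Q\big(|(A-\Sigma)_{j,S}|_2\big)+|(\hat\Sigma-\Sigma)_{j,S}|_2\le C\vartheta+C\sum_{l\in S}\big\{W_{jl}(\phi/2)+W_{jl}\big\}.$$
The maximum of the right side over $j$ is $O_P(\sqrt s\nu+s\tilde\rho)=o_P(\sqrt s\tilde\lambda)$. This proves (ii). It also proves the bound on $H^k_{j,S}$ in (iii), outside at most $K/10$ blocks for each $j$.

The argument for (A.9) likewise gives $\max_j\mathcal Q(|U_j|)=O_P(\nu+p\tau_n)$ and $\max_j\mathcal Q(A_{jj})=O_P(1+\tilde\rho)=O_P(1)$. For a given $j$, each of these bounds excludes at most $K/10$ further blocks. Exclude also the blocks on which the mean of $u_t^2$, or that of $\chi_t^2$, exceeds $20$ times its average over blocks. There are at most $K/10$ of these.

At least $6K/10$ blocks remain. On them, the Cauchy–Schwarz inequality gives $|U_j^k|=O_P(1)$ and $|D_j^k|=o_P(T^{-1/2})$, uniformly in $j$ and $k$. Taking the better of the two bounds on $U_j^k$, we obtain $|U_j^k|+|D_j^k|=O_P(\nu+\rho)=o_P(\lambda)$. ∎

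The last lemma holds even when $p^2\tilde\tau_n\to\infty$, in which case some entries of $\hat\Sigma$ may be far from their targets. This is what allows $\pi$ to exceed $b/2$. The proof uses a population version of the approximate inverse of Javanmard and Montanari (2014).

**Lemma A.4.** *Let $c_0\ge1$ be fixed, and let $J\subset[p]$ be deterministic with $|J|\le s_0$. There is a constant $C_*$ such that, w.p.a.1, the following holds for all $\Delta$ and all $h>0$. If $|\Delta|_1\le c_0|\Delta_J|_1$ and $|\hat\Sigma\Delta|_\infty\le2h$, then*
$$|\Delta|_1\le C_*sh,\qquad|\Delta|_2\le C_*\sqrt s\,h .$$

*Proof.* Suppose first that $s_0p^2\tilde\tau_n\to0$, so that $s=s_0$. By Lemma A.3(i), all entries of $\hat\Sigma-\Sigma$ are uniformly $o_P(1/s)$. Since $|\Delta|_1\le c_0\sqrt s|\Delta|_2$,
$$\gamma|\Delta|_2^2\le\Delta^\top\Sigma\Delta\le2c_0\sqrt s\,h|\Delta|_2+o_P(1)|\Delta|_2^2,$$
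where the $o_P(1)$ term does not depend on $\Delta$. Both bounds follow.

Otherwise $s=s_0^4$. Put $\varepsilon=1/(4c_0s_0)$. For $j\in J$, let $w^j$ minimize $\frac12w^\top\Sigma w-w_j+\varepsilon|w|_1$. The optimality conditions give $|\Sigma w^j-e_j|_\infty\le\varepsilon$. Comparison with $w=0$ gives
$$\varepsilon|w^j|_1\le w^j_j-\frac\gamma2(w^j_j)^2\le\frac1{2\gamma},$$
so $|w^j|_1\le2c_0s_0/\gamma$. Now use the identity
$$\Delta_j=(e_j-\Sigma w^j)^\top\Delta-(w^j)^\top(\hat\Sigma-\Sigma)\Delta+(w^j)^\top\hat\Sigma\Delta .$$
Taking absolute values and summing over $j\in J$ yields
$$|\Delta_J|_1\le\Big\{\frac1{4c_0}+\sum_{j\in J}|(\hat\Sigma-\Sigma)w^j|_\infty\Big\}|\Delta|_1+\frac{4c_0s_0^2}\gamma h .$$
The vectors $w^j$ are deterministic. By Lemma A.3(i), the sum in braces is $O_P(s_0^2(\nu+\tilde\rho))=o_P(1)$, so it is at most $1/(4c_0)$ w.p.a.1. The cone condition then gives
$$|\Delta|_2\le|\Delta|_1\le\frac{8c_0^2}{\gamma}s_0^2h=\frac{8c_0^2}{\gamma}\sqrt s\,h .\qquad∎$$
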